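# Nearly Sharp Bounds on the Number of Proximal Steps for Convex Optimization Problems with Small Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Yamashita apply the alternating direction method of multipliers (ADMM) to a sum of convex functions by placing all of them in a separable $y$-subproblem. The $x$-subproblem is then quadratic, and its Hessian is approximated by the BFGS update. We ask how far the number of iterations can be reduced if arbitrary computation is allowed between the $y$-steps. Suppose that there are $N$ Lipschitz convex terms with at most $d$ variables each, that the convex constraint set is known, and that the $\ell_p$ mean of the block norms of a solution is bounded. For each fixed $d\ge2$, the worst-case number of $y$-steps for relative accuracy $\epsilon$ is $\epsilon^{-\alpha}$, where $\alpha=\frac{p}{2p-1}(1-\frac2d)$, up to a factor polylogarithmic in $N/\epsilon$. The lower bound covers randomized methods and uses a polyhedral constraint set with $N$ polynomial in $1/\epsilon$. With only equality constraints, the exponent remains sharp for $p=1$, and for every $p$ the complexity changes from polylogarithmic to polynomial between $d=2$ and $d=3$.

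**Keywords:** alternating direction method, proximal oracle, lower complexity bound, separable convex optimization, parallel complexity.

## 1 Introduction

We study the two convex problems

$$
\text{Problem 1:}\quad \text{minimize}\ \sum_{i=1}^N f_i(A_ix), \tag{1.1}
$$

$$
\text{Problem 2:}\quad \text{minimize}\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^N A_ix_i=b, \tag{1.2}
$$

where each $f_i$ is a convex function of at most $d$ variables.

Gu and Yamashita [13] gave every $f_i$ its own variable $y_i$ and applied a variable metric ADMM. For (1.1), with $A$ the stacked matrix and $L_\beta$ the augmented Lagrangian, their scheme reads

$$
\begin{aligned}
x^{k+1}&=\arg\min_x\ L_\beta(x,y^k,\lambda^k)+\tfrac12\|x-x^k\|_{T_k}^2,\\
y^{k+1}&=\arg\min_y\ L_\beta(x^{k+1},y,\lambda^k)+\tfrac12\|y-y^k\|_S^2,\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}-y^{k+1}).
\end{aligned}\tag{1.3}
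$$

The $x$-step involves only known matrices. They took $T_k=B_k-\beta A^\top A$, with $B_k$ generated by the BFGS update, and proved convergence under a summability condition. For block diagonal $S$, the $y$-step consists of $N$ independent proximal steps in dimension at most $d$. Their logistic regression example has $d=1$.

This design spends more work on the known matrices in order to save iterations. We determine the limit of such savings by making all work outside the $y$-step free.

The classical ADMM has an $O(1/k)$ ergodic rate [14]. Woodworth and Srebro [20] showed that this order is optimal for proximal oracles, but their functions have dimension polynomial in $k$. The parallel lower bounds of Bubeck et al. [7] also need high dimension. The bounds of Ouyang and Xu [19] restrict access to $A$, and the KKT residual bound of Chen et al. [9] assumes a linear span condition. None of these applies to small blocks with free linear algebra.

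For small blocks, Dong et al. [11] obtained $O(Nd\log(Nd/\epsilon))$ subgradient calls in total, with sequentially chosen calls. Interior point methods take roughly $\sqrt{Nd}\log(1/\epsilon)$ iterations (see [11]). For $d=1$, the bound of Hochbaum and Shanthikumar [15] is polynomial in the problem size and the largest subdeterminant. We are not aware of a published matching bound on the number of simultaneous proximal steps for fixed $d$.

For $d\ge2$ and $p\in[1,\infty]$, put

$$
\alpha=\frac{1-2/d}{2-1/p}. \tag{1.4}
$$

The parameter $p$ specifies how the size of a solution is measured, and $p=2$ is the Euclidean case. The precise setting is given in Section 2. Our contributions are the following.

1. For Lipschitz terms and $d\ge3$, every randomized method needs $\Omega(\epsilon^{-\alpha})$ iterations on some problem with a known polyhedral constraint set and polynomially many terms (Theorem 3.6).
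2. For Lipschitz terms, fixed $d\ge2$ and any known closed convex constraint set, $O(\epsilon^{-\alpha}\log^6(4N/\epsilon))$ iterations suffice (Theorem 4.6). For $p=2$, the exponent is $0$ when $d\le2$, is $2/9$ when $d=3$, and increases to $2/3$.
3. For (1.1) and (1.2) without further constraints, the exponent is sharp when $p=1$. For every $p$, polynomially many iterations are needed once $d\ge3$ (Theorem 3.7).
4. For feasibility problems with a known polytope and cones of dimension at least $2+\log_2k$, the worst-case residual of the averaged classical ADMM after $k$ iterations is optimal up to an absolute constant (Corollary 3.8).

Section 2 defines the class of methods. Section 3 proves the lower bounds, and Section 4 gives the matching method. Section 5 contains concluding remarks.

## 2 A class of methods for the two convex problems

Both problems have the form

$$
\text{minimize}\quad g(y):=\sum_{i=1}^Nf_i(y_i)\quad\text{subject to}\quad y\in Y, \tag{2.1}
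$$

where $Y$ is closed and convex. In (1.1), $Y$ is the range of $A$, and in (1.2) it is an affine subspace. We write $\|\cdot\|$ for the Euclidean norm and

$$
|y|_p=\Big(\frac1N\sum_i\|y_i\|^p\Big)^{1/p},\qquad |y|_\infty=\max_i\|y_i\|.
$$

**Assumption 2.1.** Each $f_i$ is convex and 1-Lipschitz on a space of dimension at most $d$. Problem (2.1) has a solution $y^*$ with $|y^*|_p\le R$.

We call $y\in Y$ an *$\epsilon$-solution* if $g(y)-g(y^*)\le\epsilon NR$. For $p=2$, the number $NR$ is the Lipschitz bound $\sqrt N$ of $g$ times the bound on $\|y^*\|$.

A *method* knows $Y$, $p$ and $R$. In one *iteration* it chooses vectors $z_i$ and matrices $S_i\succ0$ for all $i$, and receives

$$
y_i=\arg\min_u\Big\{f_i(u)+\tfrac12\|u-z_i\|^2_{S_i}\Big\}\quad\text{and}\quad f_i(y_i),\qquad i=1,\dots,N. \tag{2.2}
$$

Its choices and its output in $Y$ may depend on earlier answers and on random numbers in any way.

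**Remark 2.2.** Both algorithms of [13], with block diagonal $S$, access the $f_i$ only through (2.2). This remains true for exact $x$-steps, for BFGS or L-BFGS updates that never stop, for varying penalty parameters, and with any extrapolation or averaging.

Auxiliary symbols in Sections 3 and 4 are local to their section.

## 3 Lower bounds for blocks of dimension at least three

We encode a chain of hidden pointers in the functions $f_i$. Pointer chasing is a standard source of round lower bounds [2, 18]. We also borrow the storage of bits in spherical caps from [4], and secret sharing by random codes from [8]. The difficulty is that a convex problem allows mixtures of chains. In our construction, mass that has left the true chain grows by a factor of at most $1+1/T$ in each of $T$ stages, apart from errors charged to the objective.

### 3.1 Preliminaries

Let $d\ge3$ and $n\ge2$. Put $\rho=n^{-1/(d-2)}$ and $\gamma=\rho^2/50$. By volume comparison, a maximal $\rho$-separated subset of the unit ball of $\mathbb R^{d-2}$ has at least $n$ points. Lifting them to a hemisphere gives $\rho$-separated unit vectors $e_{10},\dots,e_{n0}\in\mathbb R^{d-1}$. Choose unit vectors $e_{j1}$ with $\|e_{j1}-e_{j0}\|=\rho/5$, so that $\langle e_{j0},e_{j1}\rangle=1-\gamma$.

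For $\sigma\in\{0,1\}^n$ and $(\tau,u)\in\mathbb R\times\mathbb R^{d-1}$, define

$$
\psi_\sigma(\tau,u)=\max\Big\{(1-\gamma)\|u\|,\ \max_j\langle e_{j,1-\sigma_j},u\rangle\Big\}-(1-\gamma)\tau,
\qquad f_\sigma=\tfrac12(\psi_\sigma)_+ .
$$

The function $f_\sigma$ is convex, positively homogeneous and 1-Lipschitz.

**Lemma 3.1.** For every $j$ we have $\psi_\sigma(1,e_{j\sigma_j})=0$, and for all real numbers $r_{lb}$,

$$
2f_\sigma\Big(\sum_{l,b}r_{lb}(1,e_{lb})\Big)\ge\gamma\, r_{j,1-\sigma_j}-2\sum_{l\ne j}\sum_b|r_{lb}|. \tag{3.1}
$$

Moreover, each query (2.2) determines an index $j$ such that the answer for $f_\sigma$ depends only on $\sigma_j$. The same holds for the indicator function of $\{\psi_\sigma\le0\}$.

*Proof.* Let $W_j=\{u:\max_b\langle e_{jb},u\rangle\ge(1-\gamma)\|u\|\}$. Unit vectors in $W_j$ lie within $2\rho/5$ of $e_{j0}$. Hence these closed cones meet only at $0$, and the first assertion follows. For (3.1), use
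$$
2f_\sigma(\tau,u)\ge\langle e_{j,1-\sigma_j},u\rangle-(1-\gamma)\tau .
$$

Let $f$ be either $f_\sigma$ or the indicator function. Obtain $f^\circ$ by deleting all the terms $\langle e_{l,1-\sigma_l},u\rangle$ from $\psi_\sigma$, and obtain $f^j$ by keeping only the one with $l=j$. Then $f^\circ\le f^j\le f$. Let $y^\circ=(\tau^\circ,u^\circ)$ and $y^j=(\tau^j,u^j)$ be the corresponding proximal points. Choose the first $j$ with $u^\circ\in W_j$, or $j=1$ if there is none.

If $u^j\in W_j$, then $f(y^j)=f^j(y^j)$. Otherwise $f^j=f^\circ$ near $y^j$, so $y^j=y^\circ$ by convexity. Then $u^\circ$ lies in no $W_l$, and again $f(y^j)=f^j(y^j)$. Since $f\ge f^j$, the answers for $f$ and $f^j$ coincide. ∎

**Lemma 3.2.** Let $\Delta=16w$ with $w$ a positive integer. There is a $\Delta\times\Delta/2$ matrix $G$ over $\mathbb F_2$ such that

(i) $G\xi$ has more than $w$ nonzero entries for all $\xi\ne0$;

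(ii) any $w$ rows of $G$, restricted to the last $3\Delta/8$ columns, are linearly independent.

*Proof.* At most $2^{0.34\Delta}$ vectors in $\mathbb F_2^\Delta$ have weight at most $w$. For a uniformly random $G$, the union bound shows that (i) fails with probability at most $2^{-0.16\Delta}$, and (ii) with probability at most $2^{-0.035\Delta}$. The sum is less than 1 for $\Delta\ge16$. ∎

Take a complete $\Delta$-ary tree of depth $H\ge1$ with root $o$, and write $|v|$ for the depth of a node $v$. A *state* of an internal node is a word in $\mathbb F_2^{\Delta/2}$, and a state of a leaf is a single bit. The *bit* of a non-root node is the first entry of its state. The *pointer* consists of the first $s$ entries of the root state, for a fixed $s\le\Delta/8$.

A *random labeling* with a given pointer is generated from the root downwards. Each state is uniform subject to the prescribed pointer or bit. If a node has state $\xi$, the bits of its children are the entries of $G\xi$.

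**Lemma 3.3.** The joint distribution of any fixed set of fewer than $w^H$ leaf bits does not depend on the pointer.

*Proof.* We show by induction on $j$ that the distribution of fewer than $w^j$ leaves below a node of height $j$ does not depend on its bit, or on its pointer if it is the root. The case $j=0$ is empty.

For $j\ge1$, fewer than $w$ children have at least $w^{j-1}$ of the chosen leaves below them. The bits of these children are jointly uniform by Lemma 3.2(ii). The subtrees are independent given the state of the node, and the induction hypothesis applies to all other children. ∎

### 3.2 Construction of the hard problems

Fix integers $k,H\ge1$. Put $T=8k$, and let $n$ be the power of two in $[16^HT,\,2\cdot16^HT)$. Let $\Delta=16w\ge16$ be the smallest power of two with

$$
w^H\ge2T/\gamma,\qquad \Delta\ge16H\log_2\Delta. \tag{3.2}
$$

In particular $n\le\Delta^H$.

**Addresses.** Identify the leaves with a field $\mathbb F$ of order $\Delta^H$, and identify $\{1,\dots,n\}$ with a subset $U\subset\mathbb F$. The set of *addresses* is $\mathcal A=U\times\mathbb F$. Its size is $2^s$ with $s\le\Delta/8$, so addresses can serve as pointers.

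A *line* of slope $\ell\in\mathbb F$ is a set $\{(j,\ell j+c):j\in U\}$ with $c\in\mathbb F$. There are $\Delta^{2H}$ lines. Each address lies on one line of each slope, and two distinct addresses share at most one line.

**Known data.** Fix $a_0\in\mathcal A$. Introduce a real variable $q(t,a,v,\xi)$ for each stage $0\le t<T$, address $a$, node $v$ and state $\xi$. If $v'$ is the $r$th child of $v$, we require

$$
\sum_{\xi:(G\xi)_r=b}q(t,a,v,\xi)=\sum_{\xi':\xi'_1=b}q(t,a,v',\xi'),\qquad b=0,1. \tag{3.3}
$$

Then $m(t,a):=\sum_\xi q(t,a,v,\xi)$ is independent of $v$. We also require

$$
m(0,a)=\mathbf 1[a=a_0],\qquad m(t+1,a')=\sum_a\ \sum_{\xi\text{ with pointer }a'}q(t,a,o,\xi)\quad(t<T-1). \tag{3.4}
$$

Thus $\sum_am(t,a)=1$. For each stage $t$ and line $\Lambda$ of slope $\ell$, define the *line block*

$$
y_{t\Lambda}=w^{-H}\sum_{a=(j,c)\in\Lambda}\ \sum_{b=0}^1q(t,a,\ell,b)\,(1,e_{jb})\in\mathbb R^d .
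$$

We use two versions of the problem.

- In the *polyhedral version*, $Y$ consists of the vectors of line blocks obtained from all $q\ge0$ satisfying (3.3)–(3.4).
- In the *affine version*, $q$ has no sign constraints. Instead we add the scalar blocks $w^{-|v|}q(t,a,v,\xi)$, each with the function $r\mapsto r_-=\max\{0,-r\}$.

**Hidden data.** Draw independent uniform permutations $\pi_0,\dots,\pi_{T-1}$ of $\mathcal A$. Then draw, independently for each pair $(t,a)$, a random labeling with pointer $\pi_t(a)$. The function of the block $y_{t\Lambda}$ is $f_\sigma$. Here $\sigma_j$ is the bit at leaf $\ell$ in the labeling of $(t,a)$, where $\ell$ is the slope of $\Lambda$ and $a$ is the point of $\Lambda$ with first coordinate $j$.

Put $a_{t+1}=\pi_t(a_t)$, and call the pairs $(t,a_t)$ the *true chain*. Let $q^*$ equal 1 on the states in the labelings of these pairs, and 0 elsewhere. By Lemma 3.1, the resulting point $y^*$ has $g(y^*)=0$, so it is optimal in both versions. The value $|y^*|_p$ does not depend on the hidden data, and we take it as $R$.

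### 3.3 Lower bounds on the number of iterations

For $q$ satisfying (3.3)–(3.4), put

$$
\nu(t,a,v)=\sum_\xi q(t,a,v,\xi)_-,\qquad \mathcal N_t=\sum_{a,v}w^{-|v|}\nu(t,a,v).
$$

Let $\mathcal E_t$ be the sum of the function values of the blocks $y_{t\Lambda}$ with $\Lambda\ni a_t$. Put $\Phi(q)=\sum_t(\mathcal E_t+\mathcal N_t)$. In both versions, $\Phi(q)\le g(y)$.

**Lemma 3.4.** If $\Phi(q)\le\gamma/30$, then for every $t<T$ the set $\{a:m(t,a)>1/2\}$ contains $a_t$ and has at most two elements.

*Proof.* Fix $t$ and put $\delta_t=1-m(t,a_t)$. Let $\operatorname{err}(v)$ be the sum of $q(t,a_t,v,\xi)$ over the states whose bit differs from that in the hidden labeling. At the root, compare pointers instead.

If $\xi^*$ is the hidden state of an internal node $v$, then (3.3) gives

$$
\sum_{v'\text{ child of }v}\operatorname{err}(v')=\sum_\xi q(t,a_t,v,\xi)\operatorname{dist}(G\xi,G\xi^*),
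$$

where dist is the Hamming distance. After subtracting $w\operatorname{err}(v)$, all coefficients on the right lie in $[0,\Delta]$, by Lemma 3.2(i). Hence
$$
\operatorname{err}(v)\le w^{-1}\sum_{v'}\operatorname{err}(v')+16\nu(t,a_t,v).
$$
Iterating from the root gives

$$
\operatorname{err}(o)\le w^{-H}\sum_{\ell}\operatorname{err}(\ell)+16\mathcal N_t. \tag{3.5}
$$

Now sum (3.1) over the lines through $a_t$. Each other address occurs at most once. We also have

$$
\sum_b|q(t,a,\ell,b)|=m(t,a)+2\nu(t,a,\ell),\qquad \sum_{a\ne a_t}m(t,a)_+\le\delta_t+\sum_a\nu(t,a,o).
$$

It follows that

$$
\gamma w^{-H}\sum_\ell\operatorname{err}(\ell)\le2\mathcal E_t+2w^{-H}\delta_t+4\mathcal N_t. \tag{3.6}
$$

By (3.4), $\delta_{t+1}\le\delta_t+\operatorname{err}(o)+\mathcal N_t$. Using (3.2), (3.5), (3.6) and $17\le1/\gamma$, we get

$$
\delta_{t+1}\le(1+1/T)(\delta_t)_++5(\mathcal E_t+\mathcal N_t)/\gamma .
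$$

Since $\delta_0=0$, we conclude that $\delta_t\le14\Phi(q)/\gamma<1/2$. Finally, $\sum_am(t,a)_+\le1+\mathcal N_t<3/2$, which gives the cardinality bound. ∎

**Lemma 3.5.** Let a method make $k$ iterations, and let $q$ represent its output, chosen by a fixed rule. Then $\Phi(q)\le\gamma/30$ with probability at most $9/20$.

*Proof.* Fix the random numbers of the method. By Lemma 3.1, we may replace each answer for a line block by the disclosure of one leaf bit, whose position is determined by the query.

After each iteration, we *open* every pair $(t,a)$ with at least $w^H$ disclosed leaf bits, which means that we also disclose $\pi_t(a)$. In an extra step $k+1$, for each $t$ we open the pairs with $m(t,a)>1/2$, provided there are at most two. The pairs opened in a step are determined by the history before that step. The total number opened in one stage is at most

$$
k\Delta^{2H}/w^H+2\le|\mathcal A|/8+2\le|\mathcal A|/6. \tag{3.7}
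$$

Given the permutations, the probability of a consistent history is a product over the pairs. The factor of an open pair is fixed by its disclosed pointer. By Lemma 3.3, the factor of any other pair does not depend on its pointer. Therefore, given the history, the permutations are independent and uniform subject to the disclosed pointers.

Call a pair *reached* if disclosed pointers lead to it from $(0,a_0)$. Before each step, at most one reached pair is not yet open.

Consider a pair that is not reached. Follow disclosed pointers backwards to a pair $(t',a')$ with no disclosed predecessor. The original pair is on the true chain exactly when $a'=a_{t'}$, which is impossible if $t'=0$. If $t'>0$, condition also on $\pi_0,\dots,\pi_{t'-2}$. Then $\pi_{t'-1}(a_{t'-1})$ is either disclosed and different from $a'$, or uniform on at least $5|\mathcal A|/6$ values. So the pair is on the true chain with conditional probability at most $6/(5|\mathcal A|)$.

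By (3.7), the expected number of open pairs on the true chain is at most $k+1+T/5\le9T/20$. If $\Phi(q)\le\gamma/30$, all $T$ of them are open by Lemma 3.4. Markov's inequality completes the proof. ∎

We can now state the lower bounds.

**Theorem 3.6.** There is an absolute constant $c>0$ with the following property. For $d\ge3$, $p\in[1,\infty]$ and $k\ge1$, there are a polytope $Y$ with $N=O(k^7)$ blocks and random functions satisfying Assumption 2.1, such that every method with $k$ iterations returns a $ck^{-1/\alpha}$-solution with probability less than $1/2$.

*Proof.* Use the polyhedral version with $H=1$. The first inequality in (3.2) then implies the second. Since $16T\le n<256k$,

$$
32T/\gamma\le\Delta<64T/\gamma\le200(256k)^{d/(d-2)}. \tag{3.8}
$$

There are $N=T\Delta^2$ blocks. Exactly $T\Delta$ blocks of $y^*$ are nonzero, and each has norm $\sqrt2/w$. Hence $NR=16\sqrt2\,T\Delta^{1-1/p}$. By Lemma 3.5, with probability at least $11/20$ the relative error exceeds

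$$
\frac{\gamma}{30NR}\ge\frac1{22}\Delta^{-(2-1/p)}\ge ck^{-1/\alpha}.
$$

The constant is absolute because $d/(d-2)\le3$. ∎

This polytope is described with exponentially many auxiliary variables. Deeper trees give problems of polynomial size with no inequality constraints.

**Theorem 3.7.** Let $d\ge3$ and let $k$ be large. There are random instances of Problem 1, and of Problem 2, that satisfy Assumption 2.1 with $N=k^{O(1)}$, on which every method with $k$ iterations returns an $\epsilon$-solution with probability less than $1/2$. Here $\epsilon=k^{-d/(d-2)-o(1)}$ for $p=1$, and $\epsilon=k^{-C}$ for any $p$, with an absolute constant $C$.

*Proof.* The affine version is an instance of Problem 2. For $p=1$,

$$
NR=T\Big(\sum_{j=0}^H16^j+\sqrt2\cdot16^H\Big)\le3\cdot16^HT\le3n .
$$

Lemma 3.5 therefore applies with $\epsilon=(16^{H+1}k)^{-d/(d-2)}/4500$.

By (3.2), $N\le3\Delta^{4H}2^{\Delta/2}\le2^\Delta$. The first inequality in (3.2) holds whenever $\Delta^H\ge100n^3$. Thus $\Delta=O(k^{3/H}+H\log(2H))$. Taking $H=\lceil3\log k/\log\log k\rceil$ gives $\Delta=O(\log k)$ and $16^H=k^{o(1)}$.

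For other $p$, use $|y^*|_p\le N|y^*|_1$. Finally, translate by the optimal point of one fixed choice of hidden data. This at most doubles $R$ and makes $Y$ a linear subspace, which gives Problem 1. ∎

Indicator functions are also admitted in [13]. For them we obtain a bound on the primal residual.

**Corollary 3.8.** For $d\ge3$ and $k\ge1$, there are a polytope $Y$, a random product $\mathcal C$ of closed convex cones in $\mathbb R^d$, and a nonzero point $y^*\in Y\cap\mathcal C$ with the following property. After $k$ iterations (2.2) with the indicator functions of these cones, the output $y\in Y$ of any method satisfies
$$
\operatorname{dist}(y,\mathcal C)\ge c\|y^*\|k^{-d/(d-2)}
$$
with probability greater than $1/2$. The constant $c>0$ is absolute.

*Proof.* Use the cones $\{\psi_\sigma\le0\}$ in the instance of Theorem 3.6. Lemma 3.5 still holds for the same $\Phi$, by the last part of Lemma 3.1. Here $\Phi$ is a sum of $T\Delta$ functions of distinct blocks, each 1-Lipschitz and vanishing on its cone. So $\Phi\le\sqrt{T\Delta}\operatorname{dist}(y,\mathcal C)$. Since $\|y^*\|=\sqrt{2T\Delta}/w$, the event $\Phi>\gamma/30$ implies $\operatorname{dist}(y,\mathcal C)\ge\|y^*\|/(22\Delta)$. Now use (3.8). ∎

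**Remark 3.9.** Apply the classical ADMM to $x\in Y$, $y\in\mathcal C$, $x=y$, with $\beta=1$ and $y^0=\lambda^0=0$. Its standard Lyapunov inequality [3] gives $\|\lambda^k\|\le\|y^*\|$. The averages of the first $k$ iterates therefore satisfy $\|\bar x^k-\bar y^k\|=\|\lambda^k\|/k\le\|y^*\|/k$. For $d\ge2+\log_2k$ we have $k^{-d/(d-2)}\ge1/(4k)$, so no method improves this guarantee by more than a constant factor.

## 4 A method that attains the exponent

Fix $d\ge2$. Implied constants in this section depend only on $d$. We take $R=1$ by scaling, and pad smaller blocks to dimension $d$. For $0<\epsilon\le1/2$, put

$$
L=\log(4N/\epsilon),\qquad\theta=1/100,\qquad\zeta=\theta\epsilon,\qquad\eta=\epsilon^{2/(d(2-1/p))}.
$$

Then $\eta\ge\epsilon$ and $\eta^{-(d-2)/2}=\epsilon^{-\alpha}$.

The method runs in phases that reduce an optimality gap, as in level methods [16] and iterative refinement [1]. A phase first approximates each function around the current point, using Dudley's construction [12] on slices. It then corrects the remaining errors by cuts at barycenters of maximum entropy measures. Such cuts were used for (1.2) by Dong et al. [11]. We add a mixture over scales and a reweighting in the spirit of Clarkson [10], in order to control all blocks simultaneously.

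### 4.1 Preliminaries

A query (2.2) with $S_i=I/\epsilon$ gives the value and gradient of a Moreau envelope of $f_i$ at $z_i$. This envelope is convex, 1-Lipschitz and within $\epsilon/2$ of $f_i$. We replace each $f_i$ by its envelope. One iteration then *evaluates* every $f_i$, with its gradient, at one chosen point.

Let $\underline f_i$ be the maximum of the linearizations collected so far. Put $\underline g=\sum_i\underline f_i$ and $K=\{y\in Y:|y|_p\le1\}$. For a convex body $D=-D$, write $\|\cdot\|_D$ for the norm with unit ball $D$. We use the following known facts.

- **(F1)** A log-concave probability density on $\mathbb R$ with variance 1 is at most 1, and has mass at least $1/e$ on each side of its mean [17, Section 5]. Hence, for a log-concave distribution with mean $z$ and covariance $\Sigma$, a halfspace containing a point $z'$ with $\|\Sigma^{-1/2}(z'-z)\|\le1/10$ has mass greater than $1/4$.
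- **(F2)** In fixed dimension, the center of gravity method minimizes a convex function of variation at most $V$ on a convex body to accuracy $\delta$ with $O(\log(2+V/\delta))$ evaluations. It returns an evaluated point [5, Theorem 2.1].
- **(F3)** Among probability densities on a convex body with a prescribed interior barycenter, the unique one of maximum entropy is the exponential of an affine function (see [6]).

Between phases, we keep a point $\bar y\in K$, symmetric convex bodies $D_i\subset\mathbb R^d$ and a number $\mathrm{ub}$. They satisfy the following condition, where $W=O(L)$ is defined in (4.2).

**Condition 4.1.**

1. $\displaystyle\sum_i\max_{u\in D_i}\tfrac12\big(f_i(\bar y_i+u)+f_i(\bar y_i-u)\big)\le\mathrm{ub}$.
2. $\displaystyle\sum_i\|y_i-\bar y_i\|_{D_i}\le WN$ for all $y\in K$ with $\underline g(y)\le\mathrm{ub}$.

At the start of a phase, put $\mathrm{lb}=\min_K\underline g$ and $\Gamma=\mathrm{ub}-\mathrm{lb}$. These numbers stay fixed during the phase. Note that $g(\bar y)-\min_Kg\le\Gamma$. Initially, we evaluate any $\bar y\in K$, let each $D_i$ be the unit ball, and set $\mathrm{ub}=g(\bar y)+N$. Then Condition 4.1 holds and $\Gamma\le3N$.

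Consider a phase with $\epsilon N<\Gamma\le3N$. Translate so that $\bar y=0$; then $|y|_p\le2$ on $K$. By the minimax theorem, there are convex combinations $a_i$ of the known linearizations of $f_i$ such that $a(y):=\sum_ia_i(y_i)-\mathrm{lb}\ge0$ on $K$. Put

$$
h_i=f_i-a_i,\qquad\underline h_i=\underline f_i-a_i,\qquad b_i=\max_{D_i}h_i .
$$

The functions $h_i\ge\underline h_i\ge0$ are convex and 2-Lipschitz. Condition 4.1(1) gives

$$
a(0)+\sum_ih_i(0)\le\Gamma,\qquad\sum_ib_i\le2\Gamma. \tag{4.1}
$$

**Lemma 4.1.** Let $P$ be a symmetric convex body in the ball of radius $8N$, and let $h=h_i$. With $O(\epsilon^{-\alpha}L^3)$ evaluations we can ensure that for every $u\in P$ there is $v\in\eta P$ with

$$
h((1-\theta)u+v)\le(1+2\theta)\underline h(u)+3\theta h(0)+2\zeta .
$$

*Proof.* By John's theorem, we may choose coordinates in which $P$ lies between the balls of radii $d^{-1/2}$ and 1. In these coordinates $h$ and $\underline h$ are $G$-Lipschitz with $G=16\sqrt dN$, and $h\le19N$ on $P$.

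First fix a facet $Q$ of a cube $[-r,r]^d$ with $r\le1$, and a level $\ell$. Let $S=\{u\in Q:h(u)\le\ell+\zeta\}$. We claim that $O(\epsilon^{-\alpha}L)$ evaluations ensure
$$
u\in Q,\quad \underline h(u)\le\ell\quad\Longrightarrow\quad\operatorname{dist}(u,S)\le\eta/\sqrt d .
$$

Put $\rho=\sqrt d$ and $\kappa=\eta/(2d)$. In the hyperplane of $Q$, take a $\sqrt\kappa\rho$-net of the sphere of radius $3\rho$ about the center of $Q$, with $O(\eta^{-(d-2)/2})$ points. For each net point $z$, use (F2) to minimize
$$
\|\cdot-z\|+(5\rho/\zeta)(h-\ell)_+
$$
on $Q$ to accuracy $\kappa\rho$. This takes $O(L)$ evaluations. The answers are also valid for $\underline h$, so the guarantee holds with $\underline h$ in place of $h$. If $u\in Q$ and $\underline h(u)\le\ell$, the returned value is therefore at most $\|u-z\|+\kappa\rho\le5\rho$. Hence the returned point is in $S$, and $\operatorname{dist}(z,S)\le\|u-z\|+\kappa\rho$.

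Suppose $u\notin S$, and let $e$ be the unit vector pointing from its projection on $S$ to $u$. The ray from $u$ in direction $e$ meets the sphere at distance at least $2\rho$. For the net point $z$ nearest to this intersection, $s:=\langle z-u,e\rangle\ge\rho$ and $\|z-u\|\le s+\kappa\rho/2$. Convexity of $S$ gives $\operatorname{dist}(z,S)\ge s+\operatorname{dist}(u,S)$. So $\operatorname{dist}(u,S)\le3\kappa\rho/2$, which proves the claim.

Now evaluate $h$ at 0 and put $r_0=\zeta/(G\sqrt d)$. Apply the claim to all facets, for all $r\in[(1-\theta)r_0,1]$ and $\ell\in[(1-\theta)\zeta,20N]$ that are integer powers of $1-\theta$. There are $O(L^2)$ choices.

Let $u\in P$. If $\|u\|_\infty<r_0$, then $v=0$ works by Lipschitz continuity. Otherwise $u'=cu$ lies on a chosen facet for some $c\in(1-\theta,1]$, and $\underline h(u')\le\underline h(u)+\theta h(0)$. The smallest chosen level $\ell\ge\underline h(u')$ is at most $(1+2\theta)\underline h(u')+\zeta$. The claim gives $v'\in\eta P$ with $h(u'+v')\le\ell+\zeta$. Multiplying $u'+v'$ by $(1-\theta)/c$ increases $h$ by at most $\theta h(0)$, and gives the required point. ∎

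### 4.2 Construction of one phase

Let $\mathcal S$ be the set of powers of two in $[1,2N]$, and put $\sigma=\zeta/(8N)$. Define

$$
\begin{gathered}
E=6\log(2N\sigma^{-d-1})+|\mathcal S|,\qquad W=3200\sqrt{d+1}\,E,\\
M=24E\log(3N),\qquad J=\lceil288\,\theta^{-2}MWE\,\epsilon^{-\alpha}\rceil=O(\epsilon^{-\alpha}L^4).
\end{gathered}\tag{4.2}
$$

For $s\in\mathcal S$, let
$$
P_{is}=\{u:\|u\|\le4s^{1/p},\ \|u\|_{D_i}\le2Ws\},
$$
and let $P_{i0}$ be the ball of radius $8N$. Let $\nu_{is}$ be the uniform measure on $P_{is}\times[0,8N]$, with total mass $1/s$ for $s\in\mathcal S$ and mass 1 for $s=0$.

A family $\mu$ of nonnegative measures $\mu_{is}\ll\nu_{is}$ is *admissible* if it has the following properties.

(i) Each $\mu_{is}$ is supported in the epigraph of the current $\underline h_i$.

(ii) Both $\mu_{i0}$ and $\sum_{s\in\mathcal S}\mu_{is}$ are probability measures, and they have the same mean $z_i=(y_i,t_i)$.

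(iii) $y\in K$ and $a(y)+\sum_it_i\le\Gamma/2$.

Let $\varphi(x)=x\log x-x+1$ and $\mathcal D(\mu_{is})=\int\varphi(d\mu_{is}/d\nu_{is})\,d\nu_{is}\ge0$. For weights $\omega_i\ge1$, define

$$
\Psi_{\mathcal S}(\mu)=\sum_i\sum_{s\in\mathcal S}s\,\mathcal D(\mu_{is}),\qquad
\Psi(\mu)=\Psi_{\mathcal S}(\mu)+\sum_i\omega_i\big(\mathcal D(\mu_{i0})-2E\big).
$$

**Lemma 4.2.** If $y\in K$ and $\underline g(y)\le\mathrm{lb}+3\Gamma/8$, there is an admissible family $\mu^y$ whose means have first components $y_i$, such that $\Psi_{\mathcal S}(\mu^y)\le NE$ and $\mathcal D(\mu^y_{i0})\le E$ for all $i$.

*Proof.* Let $s_i$ be the smallest power of two that is at least
$$
\max\{1,\ (\|y_i\|/2)^p,\ \|y_i\|_{D_i}/W\},
$$
omitting the middle term if $p=\infty$. By Condition 4.1(2), $s_i\in\mathcal S$ and $\sum_is_i\le6N$. For $s\in\{0,s_i\}$ we have $y_i\in\frac12P_{is}$. For these $s$, let $\mu^y_{is}$ be the uniform probability measure on

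$$
(y_i+\sigma P_{is})\times[\underline h_i(y_i)+2\zeta,\ \underline h_i(y_i)+3\zeta].
$$

Let the other measures be zero. Property (i) follows from Lipschitz continuity, (ii) from symmetry, and (iii) from $N\zeta\le\theta\Gamma$. Each of these sets occupies a fraction $\sigma^{d+1}$ of $P_{is}\times[0,8N]$. Hence $\mathcal D(\mu^y_{i0})=\log\sigma^{-d-1}\le E$ and

$$
\Psi_{\mathcal S}(\mu^y)\le\sum_is_i\log(s_i\sigma^{-d-1})+N|\mathcal S|\le NE.\qquad∎
$$

When such a $y$ exists, $\Psi$ has an admissible minimizer. Indeed, the admissible densities form a closed convex subset of $L^1$, on which $\Psi$ is convex and lower semicontinuous, and its sublevel sets are uniformly integrable. Property (ii) involves only masses and barycenters. So by (F3), every nonzero measure of the minimizer has a log-concave density.

**Algorithm 1: one phase**

1. Apply Lemma 4.1 to $P_{is}$ for every $s\in\mathcal S$, for all $i$ in parallel. Set $\omega_i=1$.
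2. For $r=1,\dots,J$:
   - If $\min_K\underline g>\mathrm{lb}+\Gamma/4$, end the phase without changing $\bar y$, $D_i$ or $\mathrm{ub}$.
   - Find an admissible minimizer $\mu^r$ of $\Psi$, with means $z_i^r=(y_i^r,t_i^r)$. Let $\tau^r_{is}$ be the mass of $\mu^r_{is}$, and let $\Sigma_i^r$ be the covariance of $\mu^r_{i0}$. Let $O_i^r$ be the convex hull of the columns of $\pm\frac1{10}(\Sigma_i^r)^{1/2}$, and let $D_i^r$ be its projection to $\mathbb R^d$.
   - The *test points* of $(i,0)$ are the vertices of $z_i^r+O_i^r$. For $s\in\mathcal S$ with $\tau^r_{is}>0$, the test point of $(i,s)$ is the barycenter of $\mu^r_{is}$. Evaluate $h_i(u)$ for every test point $(u,t)$. The pair $(i,s)$ *fails* if one of its test points has $h_i(u)>t$.
   - If $(i,0)$ fails, multiply $\omega_i$ by $1+1/(12E)$.
3. Repeat the stopping check. If the phase has not ended, let $\mathcal G_i$ be the set of steps in which $(i,0)$ did not fail, and return

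$$
\bar y^+=\frac{(1-\theta)^2}J\sum_{r=1}^Jy^r,\qquad D_i^+=\frac{(1-\theta)^2}J\sum_{r\in\mathcal G_i}D_i^r,\qquad\mathrm{ub}^+=\mathrm{lb}+\tfrac34\Gamma .
$$

### 4.3 Complexity of the method

In the next three lemmas, we suppose that the phase returns new data in Step 3. Then some $y^\dagger\in K$ satisfies $\underline g(y^\dagger)\le\mathrm{lb}+\Gamma/4$ for the final model. Put

$$
\xi_i=\sum_{r=1}^J\ \sum_{s\in\mathcal S:\ (i,s)\text{ fails in step }r}s\,\tau_{is}^r .
$$

**Lemma 4.3.** We have $\sum_i\xi_i\le18NE$, and $\sum_i\omega_i\le3N$ throughout the phase. Each pair $(i,0)$ fails at most $M$ times.

*Proof.* If $(i,s)$ fails in step $r$, the new linearization removes at least a quarter of the mass of $\mu^r_{is}$ from the epigraph, by (F1). Let $\mu'$ be admissible after this step. Compare $\mu^r$ with $(\mu^r+\mu')/2$, using convexity of $\varphi$ and, on the removed sets, the identity $\varphi(x)+\varphi(0)-2\varphi(x/2)=x\log2$. Since $(\log2)/4>1/6$, we obtain, for the old weights,

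$$
\Psi(\mu')\ge\Psi(\mu^r)+\frac16\sum_{s\in\mathcal S,\ (i,s)\text{ fails}}s\tau^r_{is}+\frac16\sum_{(i,0)\text{ fails}}\omega_i .
$$

Because $\mathcal D\ge0$, the weight update lowers $\Psi(\mu')$ by at most the last term.

The first minimum of $\Psi$ is at least $-2NE$. By Lemma 4.2 applied to $y^\dagger$, the minimum after step $J$ is at most $NE-E\sum_i\omega_i$. Hence

$$
\frac16\sum_i\xi_i+E\sum_i\omega_i\le3NE .
$$

The weights never decrease, so the first two assertions follow. The third follows from $\omega_i\le3N$ and $\log(1+1/(12E))\ge1/(24E)$. ∎

Next we show that the bodies $D_i^r$ are large compared with the set of nearly optimal points.

**Lemma 4.4.** Let $y,y'\in K$ have final model values at most $\mathrm{lb}+3\Gamma/8$. Then, for every $r$,

$$
\sum_i\|y_i-y_i'\|_{D_i^r}\le160\sqrt{d+1}\,NE .
$$

*Proof.* We drop the index $r$. Write the means of $\mu^y$ and $\mu^{y'}$ as $c_i+e_i$ and $c_i-e_i$, and put $n_i=\|\Sigma_i^{-1/2}e_i\|$.

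Let $X\sim\mu_{i0}$. If $n_i>0$, then $\ell(X)=\langle\Sigma_i^{-1}e_i,X-z_i\rangle/n_i$ has mean 0 and variance 1. Let $F$ and $\varrho$ be its distribution function and density. By (F1), $\varrho\le1$. Chebyshev's inequality gives mass at least $3/4$ to $[-2,2]$, so $\int\varrho^2\ge9/64$.

For small $\delta>0$, replace $\mu_{i0}$ by its image under

$$
X\mapsto(1-\delta)X+\delta\big(c_i+(2F(\ell(X))-1)e_i\big),
$$

omitting the last term if $n_i=0$. For $s\in\mathcal S$, replace $\mu_{is}$ by $(1-\delta)\mu_{is}+\frac\delta2(\mu^y_{is}+\mu^{y'}_{is})$. Since $F(\ell(X))$ is uniform on $[0,1]$, both new means equal $(1-\delta)z_i+\delta c_i$. By convexity, the new family is admissible, and $\Psi_{\mathcal S}$ increases by at most $\delta NE$.

The map is Lipschitz. It is injective, because $\ell$ of the image is a strictly increasing function of $\ell(X)$. Its Jacobian is
$$
(1-\delta)^d\big(1-\delta+2\delta n_i\varrho(\ell(X))\big).
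$$
By change of variables, the derivative of $\mathcal D(\mu_{i0})$ at $\delta=0$ is $d+1-2n_i\int\varrho^2\le d+1-n_i/4$. Minimality of $\mu$ gives

$$
0\le NE+\sum_i\omega_i(d+1-n_i/4).
$$

Since $\omega_i\ge1$, $\sum_i\omega_i\le3N$ and $E\ge3(d+1)$, we get $\sum_in_i\le8NE$. Finally, $\|y_i-y_i'\|_{D_i^r}\le\|2e_i\|_{O_i^r}\le20\sqrt{d+1}\,n_i$. ∎

**Lemma 4.5.** The data $\bar y^+,D_i^+,\mathrm{ub}^+$ satisfy Condition 4.1.

*Proof.* Since $J\ge2M$, we have $|\mathcal G_i|\ge J/2$. In particular, $D_i^+$ is a symmetric convex body. Also $\bar y^+\in K$ by convexity. Let $(\hat y_i,\hat t_i)$ be the average of the points $z_i^r$, and put $\chi=\eta/J$.

We first prove part 1. Let $u\in J^{-1}\sum_{r\in\mathcal G_i}D_i^r$. For $r\in\mathcal G_i$, the set $z_i^r+O_i^r$ lies in the epigraph of $h_i$. For $r\notin\mathcal G_i$, write $z_i^r$ as the convex combination of the barycenters of the measures $\mu^r_{is}$, $s\in\mathcal S$. Those that do not fail lie in this epigraph. To those that fail we apply Lemma 4.1, which gives vectors $v^r_{is}\in\eta P_{is}$. Put

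$$
v_i=\frac1J\sum_{r\notin\mathcal G_i}\ \sum_{s\in\mathcal S:\ (i,s)\text{ fails}}\tau^r_{is}v^r_{is},\qquad
w_\pm=(1-\theta)(\hat y_i\pm u)+v_i .
$$

By convexity and the symmetry of $O_i^r$,

$$
\tfrac12\big(h_i(w_+)+h_i(w_-)\big)\le(1+2\theta)\hat t_i+3\theta h_i(0)+2\zeta. \tag{4.3}
$$

The coefficients $\tau^r_{is}$ in $v_i$ sum to at most $M$. The definition of $P_{is}$ and Hölder's inequality give

$$
\|v_i\|_{D_i}\le2W\chi\xi_i,\qquad\|v_i\|\le4M\chi\,\xi_i^{1/p}. \tag{4.4}
$$

We must bound $h_i$ at the points $(1-\theta)^2(\hat y_i\pm u)=(1-\theta)(w_\pm-v_i)$. If $\|v_i\|_{D_i}\le\theta$, these points belong to $(1-\theta)w_\pm+\theta D_i$, so the values are at most $h_i(w_\pm)+\theta b_i$. For every other block, Lipschitz continuity gives the same bound with the extra term $2\|v_i\|$.

These other blocks have $\xi_i>\theta/(2W\chi)$. By (4.4) and Lemma 4.3, the extra terms sum to at most

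$$
8M\chi\Big(\frac{2W\chi}\theta\Big)^{1-1/p}\sum_i\xi_i\le\frac{288MWE}\theta\,N\chi^{2-1/p}\le N\zeta .
$$

The last inequality uses (4.2) and $(\eta\epsilon^\alpha)^{2-1/p}=\epsilon$.

We also have $a(\bar y^+)\le a(\hat y)+2\theta a(0)$. By (4.1), (4.3) and admissibility, the left side of Condition 4.1(1) for the new data is at most

$$
\mathrm{lb}+(1+2\theta)\Gamma/2+3\theta\Gamma+2\theta\Gamma+3N\zeta\le\mathrm{lb}+(\tfrac12+9\theta)\Gamma\le\mathrm{ub}^+ .
$$

For part 2, let $y\in K$ with $\underline g(y)\le\mathrm{ub}^+$. By part 1, $\bar y^+$ satisfies the same inequality. Lemma 4.4 applies to $\frac34y^\dagger+\frac14y$ and $\frac34y^\dagger+\frac14\bar y^+$, and gives
$$
\sum_i\|y_i-\bar y_i^+\|_{D_i^r}\le WN/5\qquad\text{for all }r.
$$
For any $x\ne0$, the vector $x\sum_{r\in\mathcal G_i}\|x\|_{D_i^r}^{-1}$ belongs to $\sum_{r\in\mathcal G_i}D_i^r$. The inequality between harmonic and arithmetic means therefore gives

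$$
\|x\|_{D_i^+}\le\frac{J}{(1-\theta)^2|\mathcal G_i|^2}\sum_{r\in\mathcal G_i}\|x\|_{D_i^r}\le\frac5J\sum_{r=1}^J\|x\|_{D_i^r}.
$$

Taking $x=y_i-\bar y_i^+$ and summing over $i$ completes the proof. ∎

**Theorem 4.6.** Fix $d\ge2$, and let $p\in[1,\infty]$ and $0<\epsilon\le1/2$. Under Assumption 2.1, a deterministic method finds an $\epsilon$-solution of (2.1) in $O(\epsilon^{-\alpha}\log^6(4N/\epsilon))$ iterations. The implied constant depends only on $d$.

*Proof.* Repeat Algorithm 1 while $\Gamma>\epsilon N$. If a phase ends at a stopping check, Condition 4.1 persists because $\underline g$ only increases. Otherwise it holds by Lemma 4.5. In both cases the next gap is at most $3\Gamma/4$, so there are $O(L)$ phases.

Step 1 takes $O(\epsilon^{-\alpha}L^4)$ iterations. Step 2 takes at most $J(|\mathcal S|+2d+2)=O(\epsilon^{-\alpha}L^5)$ iterations. Allowing for the Moreau envelopes, the final point is a $3\epsilon/2$-solution of the original problem. It remains to replace $\epsilon$ by $2\epsilon/3$. ∎

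## 5 Conclusions

We studied how many separable proximal steps are needed when all other work in a scheme such as (1.3) is free. For Lipschitz terms of fixed dimension $d\ge2$ and a general known convex constraint set, Theorems 3.6 and 4.6 identify the exponent (1.4).

For blocks of dimension one or two, which include the logistic regression model of [13], polylogarithmically many steps suffice. From dimension three on, no choice of proximal matrices, BFGS or otherwise, avoids a polynomial worst case.

Two limitations remain. Theorem 4.6 counts proximal steps only: we have not bounded the arithmetic cost of its method, and we do not propose it as a practical replacement for ADMM. Also, when $Y$ is affine, $p>1$ and $d\ge3$, our lower bound is polynomial but does not match the exponent of the upper bound.
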